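# The treewidth needed to learn tractable Bayesian networks in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners of tractable Bayesian networks impose a bound on the treewidth of their output. This paper determines how large that bound must be if learning is to take polynomial time. Suppose that the data come from an unknown network of treewidth at most $k$ whose variables take $q$ values, with $k$ and $q$ fixed. We give a polynomial-time algorithm that returns a network on the same variables, of treewidth $q^{O(k)}$, within Kullback–Leibler divergence $\varepsilon$ of the source. It needs no positivity, faithfulness or minimum strength of dependence. We also prove that, for $k\ge 6$, treewidth $q^{\Omega(k)}$ is necessary unless NP = RP. In particular, for every sufficiently large fixed $k$, binary networks of treewidth $k$ cannot be learned in polynomial time by networks of treewidth $k$ unless NP = RP.

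**Keywords:** Bayesian networks, Treewidth, Elimination trees, PAC learning, Computational complexity

## 1. Introduction

A Bayesian network (BN) describes a distribution over a set $V$ of $n$ variables by means of:

- A directed acyclic graph on $V$.
- A table for each variable, giving its distribution conditional on its parents.

The standard exact inference algorithms take time exponential in the treewidth. Benjumeda, Bielza and Larrañaga [1] therefore search over networks and elimination orders (EOs) together, and discard candidates above a chosen width. They observe that the search can be confined to *valid* elimination trees (ETs), whose subtrees are connected in the moral graph. This removes redundancy at no cost in width. The fit of the resulting networks is assessed experimentally.

We ask which width bound allows an efficient search to *guarantee* a good fit, in the favorable case where the data really come from a tractable network. Let $\mathcal P(k,q)$ be the class of distributions represented by BNs of treewidth at most $k$ over an alphabet of size $q$.

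**Definition 1. (Learner)** A $(k,q,K)$-learner receives $\varepsilon\in(0,1)$ and independent samples from any $P\in\mathcal P(k,q)$. It runs in time polynomial in $n$ and $1/\varepsilon$. With probability at least $9/10$, it returns a BN $Q$ on the same variables, of treewidth at most $K$, with $\mathrm{KL}(P\|Q)\le\varepsilon$.

For $k=1$, the Chow–Liu algorithm [2] achieves $K=1$. For larger $k$, the known results with $K=k$ need additional assumptions, such as sufficiently strong dependences [3,4]. We show that a learner for the whole class exists with $K$ independent of $n$. If NP ≠ RP and $k\ge6$, the least such $K$ is $q^{\Theta(k)}$.

The algorithm carries the idea of valid ETs from graphs to distributions. It searches over trees whose subtrees are connected by statistical dependence, and dynamic programming optimizes over this space exactly. Our main structural theorem says that the space contains an accurate network of width $q^{O(k)}$. The lower bound shows that no other efficient method avoids the exponential increase.

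Section 2 gives background and reviews earlier work. Section 3 defines the search space, and Section 4 presents the learner. Section 5 states the lower bound, and Section 6 concludes. The two longer proofs are in the appendices.

## 2. Background

### 2.1. Treewidth and elimination orders

The treewidth of a BN is that of its moral graph $G$. The distribution is a product of nonnegative factors on cliques of $G$, so separation in $G$ implies conditional independence [5]. We write $\partial R$ for the set of vertices outside $R$ with a neighbor in $R$. A set $Z$ is a *side* of $B$ if $Z\cap B=\emptyset$ and $\partial Z\subseteq B$. In that case $Z$ is independent of all other variables given $B$.

We use two standard facts about a graph $G$ of treewidth at most $k$.

- **(T1)** It has an EO whose ET has clusters of size at most $k+1$ [1]. Every edge joins a vertex $v$ to an ancestor in the cluster of $v$. That ancestor belongs to all clusters on the path between them. The set $\mathrm{pa}(v)$ of the other members of the cluster separates $v$ from the remaining vertices eliminated after $v$.
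- **(T2)** Every vertex set $A$ has a *halving set*: a set $Y$ of at most $k+1$ vertices such that each component of $G-Y$ contains at most $|A|/2$ vertices of $A$ [6].

### 2.2. Approximate independence

We write $h$ and $I$ for entropy and mutual information under $P$, in nats, and $\|\cdot\|$ for the $\ell_1$ norm. Constants in $O(\cdot)$ may depend on $k$ and $q$, except in exponents, where they are absolute.

For disjoint $L,S\subseteq V$, two quantities measure how well $S$ screens $L$ from the rest:

$$\iota(L|S)=h(L|S)-h(L|V\setminus L),\qquad d(L|S)=\|P-P_{V\setminus L}\,P(L|S)\|.$$

The first equals both the divergence and the entropy difference between the two distributions in the second. Pinsker's inequality and the continuity of entropy [7, Theorem 17.3.3] therefore give

$$d\le\sqrt{2\iota},\qquad \iota=O(n\sqrt d).\tag{1}$$

For any conditional distribution $\kappa(L|S)$, marginalizing to $L\cup S$ and applying the triangle inequality gives

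$$d(L|S)\le 2\,\|P-P_{V\setminus L}\,\kappa\|.\tag{2}$$

Finally, let $\mu$ be a nonnegative vector of mass $m$, let $\nu$ be a probability vector, and let $c\ge0$. Since $|m-c|\le\|\mu-c\nu\|$,

$$\|\mu-m\nu\|\le2\|\mu-c\nu\|.\tag{3}$$

### 2.3. Previous work on learning networks of bounded treewidth

Maximizing a score under a treewidth bound is NP-hard [8,9]. These results concern arbitrary inputs, so they do not exclude learning when the source has small treewidth. The large-sample hardness result of Chickering, Heckerman and Meek [10] concerns networks with few parameters and imposes no treewidth bound.

For trees, efficient learners with nearly optimal sample size are known [11,12]. Narasimhan and Bilmes [3] learn strongly connected models of treewidth $k$, given entropy estimates for arbitrary sets. Chechetka and Guestrin [4] use only small sets, and obtain a divergence guarantee when the dependences inside clusters are sufficiently strong. These two papers are the closest to ours. Other results assume bounded interaction weights [13], a known chordal skeleton [14], or an oracle for graph separation [15]. We know of no published learner in the sense of Definition 1 for $k\ge2$ and any constant $K$.

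Treewidth is NP-hard to approximate within any constant factor [16], but it can be tested in polynomial time for fixed $k$ [17]. Our lower bound has a different cause: a distribution can have many minimal graphs, and parts of the network compete for interchangeable variables. A related competition makes query width hard to compute [18].

From [3,4] we take the plan of partitioning the variables at each separator and combining the parts by dynamic programming in the style of [17]. Proposition 1 adapts the local-to-global bound of [4]. Appendix A uses the Robertson–Seymour separator recursion, and Lemma 2 is an approximate form of an argument about common information [19].

## 3. Block trees

Fix $k\ge1$, $q\ge2$ and $P\in\mathcal P(k,q)$, with unknown moral graph $G$. Put

$$r=6k+9,\qquad M=q^{2r},\qquad W=6rM^2.$$

**Definition 2. (Blocks)** For $|B|\le r$ and distinct $u,v\notin B$, let

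$$w_B(u,v)=\max_{Y\subseteq V\setminus\{u,v\},\ |Y|\le r+k}\big[\,I(u;v|Y)-I(u,v;B|Y)\,\big].$$

For a threshold $\theta>0$, the *blocks of $B$* are the components of the graph on $V\setminus B$ that joins $u$ and $v$ when $w_B(u,v)>\theta$.

### 3.1. Properties of blocks

**Proposition 1.** *If $L$ is a union of blocks of $B$, then $\iota(L|B)\le nk\theta$.*

**Proof.** Let $\bar L=V\setminus(L\cup B)$, and apply the chain rule in reverse elimination order. By (T1),

$$h(L\cup\bar L|B)=\sum_{v\notin B}h(v|B\cup \mathrm{pa}(v)).$$

The sum $h(L|B)+h(\bar L|B)$ is at most the same expression with the parents in the opposite part omitted. Hence $\iota(L|B)=I(L;\bar L|B)$ is at most a sum of $nk$ terms $I(u;v|Y)$, where $u,v$ lie in opposite parts, $B\subseteq Y$ and $|Y|\le r+k$. Since $B\subseteq Y$, each term is at most $w_B(u,v)\le\theta$. □

The subtracted term in Definition 2 makes the blocks of nested separations nested.

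**Proposition 2.** *Every side $Z$ of $B$ is a union of blocks of $B$. If $Z'\subseteq Z$ is a side of $B'$, then every block of $B'$ inside $Z'$ lies in a block of $B$.*

**Proof.** For $u\in Z$ and $v\notin Z\cup B$,

$$I(u;v|Y)\le I(u;B|Y)+I(u;v|Y\cup B)=I(u;B|Y).$$

Thus $w_B(u,v)\le0$, which proves the first claim. For $u,v\in Z'$, we have $I(u,v;B|Y\cup B')=0$, because $B$ avoids $Z'$. Hence $I(u,v;B|Y)\le I(u,v;B'|Y)$ for every $Y$, and $w_B(u,v)\ge w_{B'}(u,v)$. □

**Definition 3. (Block tree)** A block tree is a rooted tree whose nodes carry labels $(C,\Omega,B,\Omega')$ such that:

1. The root has $C=V$ and $\Omega=\emptyset$.
2. $|B|\le r$, $B\cap C\neq\emptyset$, and $C\setminus B$ is a union of blocks of $B$.
3. $|\Omega'|\le W$ and $(\Omega\cup B)\cap C\subseteq\Omega'\subseteq\Omega\cup C$.
4. There is one child for each block $C'\subseteq C\setminus B$, and its label begins with $(C',\Omega')$.

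Its *cost* is the sum of $h(\Omega'\setminus\Omega\,|\,\Omega)$ over its nodes.

A node receives the variables $\Omega$, generates $\Omega'\setminus\Omega$, and passes on $\Omega'$. The set $B$ only specifies how to divide $C$. It may include variables that are generated in other branches.

### 3.2. Inference complexity and fit of block trees

**Proposition 3.** *A block tree has at most $n$ nodes. Any choice of tables $Q(\Omega'\setminus\Omega\,|\,\Omega)$ at its nodes defines a BN on $V$ of treewidth less than $2W$. Moreover,*

$$\mathrm{cost}-h(V)\le\sum_{\text{non-root nodes}}\iota(C\setminus\Omega\,|\,\Omega).$$

*These statements remain true if the blocks of each $B$ are replaced by any partition of $V\setminus B$.*

**Proof.** The sets $B\cap C$ are nonempty and pairwise disjoint, which bounds the number of nodes. The set $C\setminus\Omega$ is the disjoint union of $\Omega'\setminus\Omega$ and the sets $C'\setminus\Omega'$ of the children. By induction, each variable is generated exactly once.

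Give each generated variable the parents $\Omega$, together with the variables generated before it at the same node. Assign the cluster $\Omega\cup\Omega'$ to the node. A variable in this cluster is either generated there or belongs to the parent's cluster. The clusters therefore form a tree decomposition of the moral graph.

Since conditioning reduces entropy,

$$h(C\setminus\Omega|\Omega)\ge h(\Omega'\setminus\Omega|\Omega)+\sum_{C'}\big[h(C'\setminus\Omega'|\Omega')-\iota(C'\setminus\Omega'|\Omega')\big].$$

Summing over the nodes gives the inequality. □

A narrow tree decomposition of $G$ does not directly give a narrow block tree. Let $x,x'$ be independent bits and let $y=x\oplus x'$. Suppose that many subnetworks depend on $y$. Given $\{x,x'\}$, they are independent of each other and of $y$. A subnetwork that is placed in a different branch from $y$ must then carry both $x$ and $x'$. Such losses can accumulate from one level to the next.

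We repair each split by moving a bounded set of helper variables above it. We then show that only a bounded number of these helper sets must be carried at any node.

**Theorem 1.** *There is $c=c(k,q)\in(0,1)$ with the following property. Let $P\in\mathcal P(k,q)$, $\varepsilon\in(0,1)$ and $\theta_0=c(\varepsilon/n)^{17(r+2)}$. For every threshold $\theta\in(0,\theta_0]$, there is a block tree of cost at most $h(V)+\varepsilon/2$.*

**Proof.** See Appendix A. □

## 4. Learning block trees from data

The number of triples $(B,u,v)$ in Definition 2 is at most $\Lambda=(n+1)^{r+2}$. Hats denote empirical estimates, and $\gamma$ is an accuracy parameter chosen below.

> **Algorithm 1.** Learning a block tree.
>
> **Input:** Samples from $P$, accuracy $\varepsilon$.
> **Output:** A BN $Q$.
>
> 1. Estimate all marginals on at most $2W$ variables, and compute all $\hat w_B(u,v)$.
> 2. For each $\theta=i\theta_0/(\Lambda+1)$, $i=1,\dots,\Lambda+1$, form the estimated blocks. Let $C$ range over these blocks and $V$, in order of size, and let $|\Omega|\le W$. Compute
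> $$\mathrm{val}(C,\Omega)=\min_{B,\Omega'}\Big[\hat h(\Omega'\setminus\Omega|\Omega)+\sum_{C'}\mathrm{val}(C',\Omega')\Big],$$
> where $B,\Omega',C'$ are as in Definition 3 and an empty minimum is $\infty$.
> 3. Take a tree that attains the least $\mathrm{val}(V,\emptyset)$ over all thresholds.
> 4. At each node, mix the empirical marginal on $\Omega\cup\Omega'$ with the uniform distribution, giving the latter weight $\gamma$. Use the resulting conditional table.

**Theorem 2.** *For all fixed $k\ge1$ and $q\ge2$, Algorithm 1 is a $(k,q,K)$-learner with $K\le q^{30k+45}$. Up to factors depending only on $k$ and $q$, it uses $(n/\varepsilon)^{O(k)}$ samples and $n^{O(W)}\varepsilon^{-O(k)}$ time.*

**Proof.** By Proposition 3, the treewidth is less than $2W=12rq^{4r}\le q^{5r}$.

Let $\zeta=\theta_0/(3(\Lambda+1))$. By Hoeffding's inequality, $O(\gamma^{-2}\log(2n))$ samples estimate every entry of every required marginal within $\gamma$, with probability at least $9/10$. Take $\gamma$ to be a sufficiently small constant multiple of $\zeta^2$. Then all required entropies can be computed within $\zeta/8$. Every $\hat w$ is within $\zeta$ of its true value, and every estimated tree cost is within $\varepsilon/8$.

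Each true value $w_B(u,v)$ is within $\zeta$ of at most one threshold. Some threshold is therefore farther than $\zeta$ from all of them, and its estimated blocks are the true blocks. By Theorem 1, the tree chosen in step 3 has true cost at most $h(V)+3\varepsilon/4$.

The divergence $\mathrm{KL}(P\|Q)$ equals $\mathrm{cost}-h(V)$ plus the conditional divergences of the tables. Each of these is at most the divergence of the corresponding smoothed marginal. The entries of that marginal are at least $\gamma q^{-2W}$ and within $2\gamma$ of the truth. Using $\mathrm{KL}\le\chi^2$, the tables contribute at most $4n\gamma q^{4W}\le\varepsilon/4$.

For each threshold, the recurrence has $O(n^{r+1+W})$ states and $O(n^{r+W})$ choices per state. This gives the time bound. □

## 5. A lower bound on the width

**Theorem 3.** *There is an absolute constant $a$ with the following property. Let $k\ge6$, $q\ge2$ and $K\ge1$ be fixed, with $q^{k-5}\ge(K+1)^a$. If a $(k,q,K)$-learner exists, then NP = RP.*

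**Proof.** See Appendix B. □

The hard distributions contain a limited supply of interchangeable variables, which summarize what a subnetwork needs to know about its ancestors. Distributing them well is NP-hard. A subnetwork that lacks its summary must carry an extra variable, and nesting the construction makes these extra variables add up.

**Corollary 1.** *Assume NP ≠ RP, and let $K^*(k,q)$ be the least $K$ for which a $(k,q,K)$-learner exists. There are absolute constants $c_1,c_2>0$ such that, for all $k\ge6$ and $q\ge2$,*

$$q^{c_1k}\le K^*(k,q)+1\le q^{c_2k}.$$

**Proof.** Clearly $K^*\ge1$. Combine Theorems 2 and 3, using $k-5\ge k/6$. □

Taking $q=2$ and $K=k$ large shows that the dependence assumptions in [3,4] cannot simply be removed, unless NP = RP.

## 6. Conclusions and future research

Over a fixed alphabet, every distribution of bounded treewidth can be learned in polynomial time by a network of bounded treewidth on the same variables. For $k\ge6$, and assuming NP ≠ RP, the required bound is $q^{\Theta(k)}$. Thus the width that a learner needs is polynomially related to the number of joint states of a cluster of the source.

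The algorithm assumes that the source belongs to the class, and its exponent is far too large for practical use. It is open whether the same width can be reached in time $f(k,q)(n/\varepsilon)^{O(k)}$. The lower bound is a worst-case statement that uses deterministic relations, and it does not cover $2\le k\le5$. We have not optimized the constants in Corollary 1.

## Appendix A. Proof of Theorem 1

Let $\beta=c'(\varepsilon/n)^4$, where $c'=c'(k,q)$ is small. Define

$$\pi=(\beta/2)^{r+1},\quad \xi=\frac{\beta\pi}{8r},\quad \tau=\frac{\xi}{6M},\quad \eta=\frac{\tau^4}{2}.$$

For a suitable $c$ we have $nk\theta_0\le\eta$. By Proposition 1 and (1), every union $L$ of blocks of $B$ satisfies

$$\iota(L|B)\le\eta,\qquad d(L|B)\le\tau^2.\tag{4}$$

We construct the tree from the root, using $G$. The nodes on a path from the root are numbered $0,1,\dots,t$. Node $t$ has a set $C_t$ and a *region* $R_t\supseteq C_t$, with $C_0=R_0=V$. It will also receive a helper set $H_t$. Write $A_t=H_0\cup\dots\cup H_{t-1}$.

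**Separators.** Take halving sets $Y$ for $\partial R_t$ and $Y'$ for $A_t\cap C_t$, and any $v\in C_t$. Put

$$B_t=\partial R_t\cup\big(R_t\cap(Y\cup Y'\cup\{v\})\big),\qquad Z_t=R_t\setminus B_t.$$

Then $Z_t$ is a side of $B_t$. Create a child for each block $C_{t+1}$ of $B_t$ inside $C_t\setminus B_t$. Its region $R_{t+1}$ is the component of $G[Z_t]$ containing $C_{t+1}$, which exists by Proposition 2.

The region $R_{t+1}$ is connected and avoids $Y$. Hence $\partial R_{t+1}\setminus Y$ lies in one component of $G-Y$, and

$$|\partial R_{t+1}|\le|\partial R_t|/2+2k+3.$$

By induction, $|\partial R_t|\le4k+6$ and $|B_t|\le r$. Both $Z_t$ and $B_t\cup Z_t$ decrease along a path. By Proposition 2, $C_t\setminus B_t=C_t\cap Z_t$ is a union of blocks of $B_t$.

**Detached sets.** For $i<t$, let $D_i=C_i\setminus(B_i\cup C_{i+1})$. These are the variables sent to other branches at node $i$. The sets $D_i$ are disjoint, and $D_i\subseteq Z_i$ is a union of blocks of $B_i$. Call $i$ *active at $t$* if $D_i\cap B_t\ne\emptyset$. At most $r$ indices are active.

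**Helpers.** A set $\Gamma$ *distinguishes* two different states $s,s'$ of $B_t$ if no state $g$ of $\Gamma$ satisfies both $P(s,g)\ge\beta$ and $P(s',g)\ge\beta$. For each pair of states, choose a distinguishing set $\Gamma\subseteq C_t\setminus B_t$ with $|\Gamma|\le r$, if there is one. Let $H_t$ be the union of the chosen sets. Then $|H_t|\le rM$.

**Retained indices.** For $i\le t$ and states $a\ne b$ of $B_t$, define

$$o_i(a,b)=\sum_s\min\{P(B_i=s,B_t=a),\ P(B_i=s,B_t=b)\}.$$

For $j\le i$, the sets $B_j$ and $B_t$ are independent given $B_i$. It follows that $o_j(a,b)\ge o_i(a,b)$. Say that two indices belong to the same *class at $t$* if they give the same set of unordered pairs $\{a,b\}$ with $o_i(a,b)>\tau$. These sets of pairs are nested. Hence the classes are intervals, and there are at most $M$ of them.

Let $J_0=\{0\}$. For $t\ge1$, put $J'=J_{t-1}\cup\{t\}$, and let $J_t$ consist of:

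- The smallest and the largest element of $J'$ in each class that meets $J'$.
- For each active $i$, the largest element of $J'$ that is at most $i$.

Then $0,t\in J_t$ and $|J_t|\le2M+r\le3M$. For $i\le t$, write $j_t(i)=\max\{j\in J_t:j\le i\}$.

**Labels.** Node $t$ is labeled $(C_t,\Omega_{t-1},B_t,\Omega_t)$, where $\Omega_{-1}=\emptyset$ and

$$\Omega_t=\Big(B_t\setminus\bigcup_{i<t}D_i\Big)\ \cup\ \bigcup_{j\in J_t}H_j\ \cup\ (A_t\cap C_t).$$

**Lemma 1.** *This construction is a block tree.*

**Proof.** Only condition 3 remains to be checked. The choice of $Y'$ gives $|A_{t+1}\cap C_{t+1}|\le|A_t\cap C_t|/2+rM$. Thus $|A_t\cap C_t|\le2rM$, and $|\Omega_t|\le r+3rM^2+2rM\le W$.

The inclusions are immediate at the root, so let $t\ge1$. The set $C_t$ avoids $B_{t-1}$ and every $D_i$ with $i<t$. Hence $\Omega_{t-1}\cap C_t\subseteq A_t\cap C_t\subseteq\Omega_t$ and $B_t\cap C_t\subseteq\Omega_t$.

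For the other inclusion, consider a variable of $B_t$ outside $C_t$ and all the $D_i$. It belongs to some $B_i$ with $i<t$, so it is outside $Z_{t-1}$. It therefore lies in $B_{t-1}$, and so in $\Omega_{t-1}$. Also, $J_t\subseteq J_{t-1}\cup\{t\}$ and $H_t\subseteq C_t$. Thus $\Omega_t\subseteq\Omega_{t-1}\cup C_t$. □

The next lemma shows that separators in the same class can replace each other.

**Lemma 2.** *Let $i,j$ be in the same class at $t$. If $L\subseteq Z_t$ and $\iota(L|B_i)\le\eta$, then $d(L|B_j)\le\xi$.*

**Proof.** Since $h(L|B_t)=h(L|V\setminus Z_t)\le h(L|B_i)$, both $d(L|B_i)$ and $d(L|B_t)$ are at most $\tau^2$. Let $F_a=P(L|B_t=a)$. Conditioning also on $B_i$ does not change this distribution. Marginalizing to $L\cup B_i\cup B_t$ gives

$$\sum_{s,a}P(B_i=s,B_t=a)\,\|F_a-P(L|B_i=s)\|\le\tau^2.$$

By the triangle inequality, $o_i(a,b)\|F_a-F_b\|\le\tau^2$ for $a\ne b$. If $o_j(a,b)>\tau$, then $o_i(a,b)>\tau$, and so $\|F_a-F_b\|\le\tau$. In every case, therefore, $o_j(a,b)\|F_a-F_b\|\le2\tau$.

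For each state $s$ of $B_j$, let $a(s)$ be a most probable state of $B_t$ given $s$. Put $\kappa(\cdot|s)=F_{a(s)}$. Then

$$\begin{aligned}\|P-P_{V\setminus L}\kappa\|&\le\tau^2+\sum_{s,b}P(B_j=s,B_t=b)\,\|F_b-F_{a(s)}\|\\&\le\tau^2+\sum_{a\ne b}o_j(a,b)\,\|F_a-F_b\|\le3M\tau.\end{aligned}$$

Now apply (2). □

**Lemma 3.** *For all $i<t$, there is a set $L$ with $D_i\cap(B_t\cup Z_t)\subseteq L\subseteq D_i$ and $d(L|B_{j_t(i)})\le\xi$.*

**Proof.** We use induction on $t$. Put $j=j_{t-1}(i)$. There is a set $L$ with the stated inclusions and $d(L|B_j)\le\xi$. For $i<t-1$, this follows from the induction hypothesis. For $i=t-1$, we have $j=i$, and $L=D_i$ works by (4).

If $j\in J_t$, then $j_t(i)=j$ and we are done. Otherwise $i$ is not active, and the class of $j$ contains elements $j^-<j<j^+$ of $J_t$. Since $j$ is the largest element of $J'$ not exceeding $i$, we have $i<j^+$. Thus $i$ and $j_t(i)$ both lie in $[j^-,j^+]$, and they are in the same class.

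Take $L=D_i\cap Z_t$, which has the required inclusions because $D_i$ avoids $B_t$. The chain rule gives

$$\iota(L|B_i)=I(L;V\setminus D_i\,|\,B_i)+I(L;D_i\setminus L\,|\,V\setminus D_i).$$

The first term is at most $\eta$ by (4). The second is zero, because $B_t\subseteq V\setminus D_i$ separates $L$ from $D_i\setminus L$. Lemma 2 completes the proof. □

Each application of Lemma 2 starts again from (4), so errors do not accumulate along a path.

Now fix a node $t$ and a child with set $C=C_{t+1}$. Let $i_1<\dots<i_m$ be the indices active at $t$, where $m\le r$. Put $j_\ell=j_t(i_\ell)$, and let $L_\ell$ be the set that Lemma 3 provides for $i_\ell$. Define

$$\Gamma_\ell=D_{i_\ell}\cap B_t,\qquad U_\ell=B_t\cup B_{j_1}\cup\dots\cup B_{j_\ell},\qquad U=U_m\cup\Omega_t.$$

Since $j_1\le\dots\le j_\ell\le i_\ell$, the set $L_\ell\subseteq Z_{i_\ell}$ avoids $B_{j_1},\dots,B_{j_\ell}$. Hence $L_\ell\cap U_\ell=\Gamma_\ell$. The set $C$ avoids $U_m$ and every $L_\ell$.

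Call a state of $U$ *heavy* if its probability is at least $\beta$. For an assignment $x$ that covers $B_t$, write $F_x=P(C|B_t=x_{B_t})$.

**Lemma 4.** *If two heavy states $x,x'$ agree on $\Omega_t$, then $\|F_x-F_{x'}\|\le\beta$.*

**Proof.** Let $s_\ell,s'_\ell$ be their restrictions to $B_{j_\ell}$. We first find a state $g_\ell$ of $\Gamma_\ell$ with

$$P(g_\ell|s_\ell)\ge\beta,\qquad P(g_\ell|s'_\ell)\ge\beta.$$

If $s_\ell=s'_\ell$, the restriction of $x$ works. Otherwise, $x$ and $x'$ are heavy and agree on $H_{j_\ell}$, so no subset of $H_{j_\ell}$ distinguishes $s_\ell$ from $s'_\ell$. By the choice of helpers, no subset of $C_{j_\ell}\setminus B_{j_\ell}$ of size at most $r$ does so. The set $\Gamma_\ell$ is such a subset, and therefore $g_\ell$ exists.

Start from $x$. For $\ell=m,m-1,\dots,1$, restrict the current assignment to $U_\ell$ and overwrite $\Gamma_\ell$ with $g_\ell$. Let $y$ and $\tilde y$ be the assignments before and after overwriting, and let $y^-$ be their common restriction to $U_\ell\setminus\Gamma_\ell$. Earlier steps have not changed the value $s_\ell$ of $B_{j_\ell}$.

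Marginalizing the bound $d(L_\ell|B_{j_\ell})\le\xi$ to $C\cup U_\ell$ gives, for $z\in\{y,\tilde y\}$,

$$\big\|P(C=\cdot\,,z)-P(z_{\Gamma_\ell}|s_\ell)\,P(C=\cdot\,,y^-)\big\|\le\xi.\tag{5}$$

In particular, $P(\tilde y)\ge\beta P(y)-\xi$. Since $\xi\le\pi$, induction shows that the assignment after $p\le r$ steps has probability at least $(\beta/2)^{p+1}\ge\pi$.

The set $U_\ell$ contains $B_t$ and avoids $Z_t$, so $P(C|z)=F_z$. By (3) and (5), both $F_y$ and $F_{\tilde y}$ are within $2\xi/\pi$ of $P(C|y^-)$. The whole procedure thus changes $F$ by at most $4r\xi/\pi=\beta/2$.

Apply the same procedure to $x'$. The two final assignments agree on every $\Gamma_\ell$. They also agree on the rest of $B_t$, which is contained in $\Omega_t$. The claim follows. □

**Lemma 5.** $d(C\setminus\Omega_t\,|\,\Omega_t)=O(\beta)$.

**Proof.** Put $C^\circ=C\setminus\Omega_t$ and $C^\bullet=C\cap\Omega_t$. Let $u=q^{|U|}$, which is $O(1)$. By (4), the distribution $P^\circ=P_{V\setminus C}P(C|B_t)$ is within $\tau^2$ of $P$.

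For each state $\omega$ of $\Omega_t$ that has a heavy extension, choose one such extension $x(\omega)$. Let $\kappa(\cdot|\omega)$ be the distribution of $C^\circ$ obtained by conditioning $F_{x(\omega)}$ on $\omega_{C^\bullet}$. Define $\kappa$ arbitrarily where this is not possible. Summing over states $y$ of $V\setminus C^\circ$,

$$\|P^\circ-P^\circ_{V\setminus C^\circ}\kappa\|=\sum_yP(y_{V\setminus C})\,\big\|F_y(\cdot\,,y_{C^\bullet})-F_y(y_{C^\bullet})\,\kappa(\cdot|y_{\Omega_t})\big\|.$$

If $y_U$ is heavy, the norm is at most $2\beta$, by Lemma 4 and (3). These terms total at most $2\beta u$. The remaining terms total at most twice the $P^\circ$-probability that $y_U$ is not heavy, and hence at most $2(\beta u+\tau^2)$. Replacing $P^\circ$ by $P$ adds at most $2\tau^2$. Since $\tau^2\le\beta$, the result follows from (2). □

**Proof of Theorem 1.** By Lemma 1, Proposition 3, Lemma 5 and (1), the constructed tree has cost at most $h(V)+O(n^2\sqrt\beta)$. For small enough $c'$, this is at most $h(V)+\varepsilon/2$. □

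## Appendix B. Proof of Theorem 3

Apart from $k$, $q$ and $K$, notation in this appendix is local. We use the following result [20]. There is an absolute $\alpha\in(0,1)$ such that, given a graph $(V_0,E_0)$ of maximum degree 3 and an integer $c_0\le|V_0|$, it is NP-hard to distinguish whether its minimum vertex cover has size at most $c_0$ or more than $c_0+\alpha|V_0|$. Put $\delta=\alpha/160$.

The first step passes through multiway cut, whose hardness is due to Dahlhaus et al. [21]. We need instances whose optimal solutions leave small treewidth, so we give the reduction in full.

**Lemma 6.** *For each fixed $K\ge1$, given a loopless multigraph $H$ with $m$ edges and an integer $c\le m$, it is NP-hard to distinguish between:*

- *Yes: deleting some set of at most $c$ edges leaves treewidth at most 2.*
- *No: deleting any set of at most $c+5\delta m$ edges leaves treewidth greater than $K$.*

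**Proof.** Take a proper coloring $\chi:V_0\to\{1,2,3,4\}$, found greedily. Build a gadget with terminals $s_0,\dots,s_4$ as follows.

- Join each $v\in V_0$ to $s_0$ by four edges and to $s_{\chi(v)}$ by three.
- For each $e=uv\in E_0$, add a vertex $x_e$. Join it once to each of $u,v$, and twice to each of $s_{\chi(u)},s_{\chi(v)}$.

The gadget has $\mu\le16|V_0|$ edges. Put $c'=3|V_0|+3|E_0|+c_0\le\mu$. Separating the terminals amounts to labeling the vertices with $0,\dots,4$, with $s_i$ labeled $i$, and cutting the edges between different labels.

Given a vertex cover of size at most $c_0$, label its vertices by $\chi$ and the other vertices of $V_0$ by 0. Give $x_e$ the label of an endpoint in the cover. This cuts at most $c'$ edges. Apart from the terminals, what remains is a forest of stars.

Conversely, take any labeling, and let $U\subseteq V_0$ be the set with nonzero labels. The terminal edges of $v$ cost 3 for label 0, 4 for label $\chi(v)$, and 7 otherwise. The edges at $x_e$ cost at least 4 if $U$ does not cover $e$. If $U$ covers $e$, they cost at least 3, except that they may cost 2 when both endpoints have the same nonzero label. In that case an endpoint has cost 7, and its excess over 4 pays for all of its at most three edges. The total is thus at least $3|V_0|+3|E_0|+|U|$ plus the number of uncovered edges. In a no-instance, this exceeds $c'+10\delta\mu$.

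Choose a prime $p\ge2K/\delta$. Create $5p$ hubs $(i,x)$, with $0\le i\le4$ and $x\in\mathbb F_p$. For each $(b,b')\in\mathbb F_p^2$, add a copy of the gadget with $s_i$ identified with $(i,b+ib')$. Two copies share at most one hub. This is $H$, with $m=p^2\mu$ and $c=p^2c'$.

In a yes-instance, cut every copy as above. Each remaining component is a forest together with at most one hub, so its treewidth is at most 2.

In a no-instance, suppose that a deletion leaves treewidth at most $K$. Each copy whose terminals are not separated contains a path between two hubs with no hub in its interior. These paths form a subdivision of a simple graph on $5p$ vertices, so there are at most $5pK$ of them. The number of deleted edges therefore exceeds

$$(p^2-5pK)(c'+10\delta\mu)\ge c+10\delta m-10pK\mu\ge c+5\delta m.\qquad\square$$

**Definition 4. (Supply instance)** A supply instance with $T$ colors consists of a graph $F$, colors in $\{1,\dots,T\}$ for some of its vertices, and disjoint nonempty sets $Y_1,\dots,Y_T$ of additional vertices, called *suppliers*. A *completion* adds the suppliers to $F$ and joins each vertex of color $i$ to one member of $Y_i$.

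The point of the next lemma is that the number of colors depends only on $K$.

**Lemma 7.** *Fix $T\ge(14(K+1))^{8/\delta}$. A randomized polynomial-time reduction maps the instances of Lemma 6 to supply instances with $T$ colors. With probability at least $19/20$, a yes-instance is mapped to one that has a completion of treewidth at most 2, and a no-instance to one whose completions all have treewidth greater than $K$.*

**Proof.** Let $s=\lceil40mT^2/\delta^2\rceil$ and $N=ms$. For each edge $e=uv$ of $H$, draw a uniform word of length $s$ over the colors. Replace $e$ by two disjoint paths of $s$ vertices, each colored by this word. Attach their first vertices to $u$ and $v$, respectively. This is $F$. Provide $\lfloor(m+c)(1+\delta)s/T\rfloor$ suppliers of each color. Their total number is at most $(m+c+2\delta m)s$.

*Yes-instances.* By Chebyshev's inequality, with probability at least $39/40$ no word uses any color more than $(1+\delta)s/T$ times. For each retained edge, give corresponding vertices of its two paths a common supplier, used nowhere else. For each deleted edge, give every path vertex its own supplier. There are enough suppliers for this. Retained edges become subdivided ladders, and deleted edges become pendant trees. Both replacements preserve treewidth at most 2.

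*No-instances.* A *pattern* is a partition of the $2N$ path vertices into classes. Its graph consists of the $2m$ paths and one new vertex per class, joined to the members of that class. Call the pattern *thin* if this graph has treewidth at most $K$.

We count the thin patterns. Pad the graph to $4N$ vertices. It has at most $4N$ edges. Take an ET as in (T1), and mark its vertices from the top down with $K+1$ marks, so that each vertex differs from the rest of its cluster. The upper end of an edge is then the nearest ancestor of the lower end that bears its mark. The unlabeled graph is therefore specified by a rooted forest, the marks, and at most $4N$ pairs of a vertex and a mark. This gives at most $(4e(K+1)^2)^{4N}$ possibilities.

To recover the pattern, specify which vertices lie on paths and the first vertex of each path. There are at most $2^{4N}(4N)^{2m}\le2^{8N}$ choices. Hence there are at most $(7(K+1))^{8N}$ thin patterns.

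Given a pattern, form a multigraph on its classes with $N$ edges. Each position of each word contributes an edge, possibly a loop, between the classes of its two path vertices. Let $g$ be the number of components. The probability that every class is monochromatic is $T^{-(N-g)}$. By a union bound, except with probability $2^{-8N}$, every thin pattern with monochromatic classes has $g>(1-\delta)N$.

Assume this event, and suppose that a completion has treewidth at most $K$. Group the path vertices by supplier to obtain such a pattern. Call a position *private* if it is the only edge in its component. At most $2(N-g)\le2\delta N$ positions are not private.

Let $E'$ be the set of edges of $H$ none of whose positions is a private loop. The completion contains a subdivision of $H-E'$, so $|E'|>c+5\delta m$. On the other hand, every component contains a class, and every private position that is not a loop has two. The number of suppliers used is therefore at least

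$$g+s|E'|-2\delta N\ge(m+|E'|-3\delta m)s>(m+c+2\delta m)s.$$

This exceeds the supply, a contradiction. □

**The distribution.** Let $T$ be the least power of two with $T\ge(14(K+1))^{8/\delta}$. For a suitable absolute constant $a$, the hypothesis of Theorem 3 gives $2T\le q^{k-5}$.

Take a supply instance. Its *demands* are the following pairs of sets, called *ends*:

- $(\{z\},\{z'\})$ for each edge $zz'$ of $F$.
- $(\{z\},Y_i)$ for each vertex $z$ of color $i$.

Let $R\ge2$ be the least power of two that bounds both the number of demands and $|V(F)|$. Put $\rho=1/R$ and $L=K+1$. Take a rooted tree of depth $L$ in which each internal node has one child per demand.

Every node $\nu$ has a binary *gate* variable, which independently equals 1 with probability $\rho$. The root is *reached*, and a node is *on* if it is reached and its gate is 1. An internal node $\nu$ also has these variables:

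- An independent *selector*, uniform on $\{0,\dots,2T-1\}$ and encoded in $k-5$ variables.
- A variable for each vertex of $F$. If $\nu$ is on, these independently equal 1 with probability $\rho$. Otherwise they are 0.
- A variable for each supplier. For a supplier in $Y_i$, it is 1 exactly when $\nu$ is on and the selector equals $i$.

The child for a demand is reached if some variable of $\nu$ in one of its two ends is 1. Each leaf has a *sensor* variable, which is 1 if the leaf is on and is a fair bit otherwise.

Call the joint distribution $P$. For fixed $K$, it has polynomially many variables, and it can be sampled and evaluated in polynomial time.

**Lemma 8.** *If some completion has treewidth at most 2, then $P\in\mathcal P(k,q)$.*

**Proof.** Each demand corresponds to an edge of the completion. At any node, suppliers of the same color have equal values. Hence the variables at the two endpoints of that edge determine whether the child is reached. Call them the *inputs* of the child. This gives a BN for $P$ in which all parents of a variable are among the inputs, gate and selector variables of its node.

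At each internal node, use a tree decomposition of the completion of width at most 2. Add the inputs, gate and selector variables to every cluster. The clusters have size at most $3+2+1+(k-5)=k+1$. At a leaf, use one cluster containing its inputs, gate and sensor. Attach the decomposition of each child to a cluster of its parent that contains both inputs. The result is a tree decomposition of the moral graph. □

**Lemma 9.** *Let*

$$p_0=\tfrac12\rho^{L+1}\Big(\frac{\rho}{8T}\Big)^{L},\qquad\lambda=\frac{4^{-L}p_0}{10}.$$

*If every completion has treewidth greater than $K$, then $\|P-Q\|\ge\lambda$ for every BN $Q$ of treewidth at most $K$.*

**Proof.** Adjacency refers to the moral graph of $Q$. Call a demand at $\nu$ *served* if some sensor in the subtree of its child has a neighbor in each of its two ends at $\nu$. If all demands at $\nu$ were served, these distinct sensors would give a subdivision of a completion, which is impossible.

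Follow unserved demands from the root to a leaf, and let $w$ be its sensor. At each internal node on this path, choose an end of the demand that contains no neighbor of $w$. The path has $K+2$ gates, which cannot form a clique. Let $g$ and $g'$ be two nonadjacent ones.

Define an assignment $x$ to the variables of the path nodes other than $w$. All gates are 1. The variables in the chosen ends are 1, and all other vertex and supplier variables are 0. A selector is $i$ if the chosen end is $Y_i$, and is 0 otherwise.

Obtain $x^{g}$, $x^{g'}$ and $x^{gg'}$ by setting the indicated gates to 0. In each case, also set to 0 the chosen ends at and below the first closed gate. With the two values of $w$, this gives eight assignments. Write $p(\cdot)$ for their probabilities.

We have $p(x,0)=0$. The other seven probabilities are at least $p_0$, since $(1-\rho)^R\ge1/4$. For each of the three modified assignments, the two values of $w$ are equally probable.

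Let $y$ range over assignments to the remaining variables in which every off-path child of a path node has gate 0. All off-path nodes are then off. The conditional probability $\mu(y)$ of $y$ is therefore the same for all assignments on the path, and $\sum_y\mu(y)\ge4^{-L}$.

Suppose that $\|P-Q\|<\lambda$. By averaging, there is a $y$ with $\mu(y)>0$ such that $f=Q(\cdot\,,y)/\mu(y)$ is within $p_0/10$ of $p$ on all eight assignments. We claim that

$$f(x,0)\,f(x^{gg'},0)\,f(x^g,1)\,f(x^{g'},1)=f(x,1)\,f(x^{gg'},1)\,f(x^g,0)\,f(x^{g'},0).$$

It suffices to check each factor of $Q$. A factor without $w$ contributes equally to both sides. A factor with $w$ contains no variable of a chosen end, and it omits $g$ or $g'$. Its four values on the left therefore pair off with its four values on the right.

Put $\Pi=p(x^{gg'},0)\,p(x^g,0)\,p(x^{g'},0)>0$. The left side is at most $0.1\cdot1.1^3\,p_0\Pi$, and the right side is at least $0.9^4\,p_0\Pi$. This is a contradiction. □

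**Proof of Theorem 3.** Given an instance of Lemma 6, apply Lemma 7 and construct $P$. Run the learner on $P$ with $\varepsilon=\lambda^2/8$, stopping at its time bound. This takes polynomial time, because $1/\lambda$ is polynomial for fixed $K$. Reject unless the output is a BN $Q$ of treewidth at most $K$, which can be checked in polynomial time [17].

By sampling, estimate

$$\|P-Q\|=2\,\mathbb E_{x\sim P}\max\{0,\,1-Q(x)/P(x)\}$$

within $\lambda/5$, with failure probability at most $1/20$. Accept if the estimate is at most $3\lambda/4$.

In a yes-instance, Lemma 8 and Pinsker's inequality give $\|P-Q\|\le\lambda/2$ whenever the reduction and the learner succeed. We then accept with probability at least $4/5$. In a no-instance, Lemma 9 shows that we accept with probability at most $1/10$. Thus NP ⊆ BPP, which implies NP = RP [22]. □
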